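# An inverse theorem for sparse memoryless policies in POMDPs with randomly perturbed observation channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix the observation channel of a finite POMDP with discounted rewards in $[0,1]$. Rauh, Ay and Montúfar showed that $k$ actions per observation suffice for nearly optimal memoryless control if the channel is close to one in which each observation is compatible with at most $k$ states. We show that the channel may also contain any number of observations that are each improbable in all but $k-1$ states, whatever their total probability. We then prove a converse. After the entries of the channel are perturbed by independent uniform factors, the expected worst-case loss lies between constant multiples of $\rho^3$ and $\rho$, where $\rho$ measures the deviation from this structure. The constants depend only on $k$, the discount factor and the size of the perturbation. Both exponents are optimal, and the converse fails without the perturbation.

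**Keywords:** POMDPs, memoryless stochastic policy, inverse theorem, smoothed analysis

## 1 Introduction

An agent without memory may have to randomize when it cannot tell world states apart (Singh et al., 1994). The amount of randomization can be bounded from the sensor alone: if an observation is compatible with $k$ states, then $k$ actions suffice there (Montúfar et al., 2015; Montúfar and Rauh, 2017; see also Müller and Montúfar, 2022). Rauh et al. (2021) proved that this remains approximately true for all channels that are nearby in total variation. More recent work on channel perturbations studies the sensitivity of values and policies (Demirci et al., 2025; Kraske et al., 2026).

A different reason for randomization to be dispensable is known from statistics and game theory. When observations have no atoms, they can serve as the source of randomness themselves (Dvoretzky et al., 1951; Aumann et al., 1983). This leads to an inverse question: if few actions are nearly optimal for all dynamics and rewards, what must the channel look like? We know of no earlier answer that is uniform in the size of the system.

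We show that the two mechanisms can be combined, with one action reserved for purification. We also show that every other mechanism is destroyed by a small random perturbation of the channel. For a fixed discount factor and a bounded number of actions per observation, this determines how far the hypothesis of Rauh et al. can be weakened, among conditions that are stable under changing the entries of the channel by bounded factors. For deterministic policies and a fixed number of states, we also find the expected loss of every perturbed channel up to a constant factor.

## 2 Sparse policies and the gap of a channel

**Definition 1.** A *POMDP* consists of finite sets $\mathcal W,\mathcal S,\mathcal A$ of states, observations and actions, Markov kernels $\alpha:\mathcal W\times\mathcal A\to\mathcal W$ and $\beta:\mathcal W\to\mathcal S$, a reward $R:\mathcal W\times\mathcal A\to[0,1]$, and a starting distribution $\mu$. A *policy* is a Markov kernel $\pi:\mathcal S\to\mathcal A$, used at every step. Its reward is
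$$\mathcal R_\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,R(W^t,A^t).$$

Throughout, $0<\gamma<1$ and $H=1/(1-\gamma)$.

**Definition 2.** A *budget* is a family $(k_s)_{s\in\mathcal S}$ of positive integers. We put $K=\max_s k_s$. A policy is *sparse* if $|\operatorname{supp}\pi(\cdot|s)|\le k_s$ for all $s$. The *gap* of a channel is
$$\mathcal G(\beta)=\sup_{\mathcal A,\alpha,R,\mu}\Big(\max_\pi\mathcal R_\gamma(\pi)-\max_{\pi\text{ sparse}}\mathcal R_\gamma(\pi)\Big).$$

The sets $\mathcal W$ and $\mathcal S$ stay fixed in this supremum. In our normalization, Theorems 5 and 6 of Rauh et al. (2021) give the following.

**Theorem 3.** *Suppose that $\|\beta(\cdot|w)-\beta'(\cdot|w)\|_{TV}\le\epsilon$ for all $w$. Replacing $\beta$ by $\beta'$ changes the reward of each policy by at most $\epsilon H$. If moreover $|\operatorname{supp}\beta'(s|\cdot)|\le k_s$ for all $s$, then $\mathcal G(\beta)\le\epsilon H$.*

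In particular, $\mathcal G$ is Lipschitz continuous with constant $2H$.

## 3 Structure of the channels with a small gap

**Definition 4.** A channel $\beta$ is *$(\epsilon,\theta)$-simple* if there are a partition $\mathcal S=\mathcal S_1\cup\mathcal S_2$ and lists $L_s\subseteq\mathcal W$ such that

1. $|L_s|\le k_s$ for $s\in\mathcal S_1$, and $\sum_{s\in\mathcal S_1:\,w\notin L_s}\beta(s|w)\le\epsilon$ for every $w$;
2. $|L_s|\le k_s-1$ for $s\in\mathcal S_2$, and $\beta(s|w)\le\theta$ whenever $s\in\mathcal S_2$ and $w\notin L_s$.

Let $\rho(\beta)$ be the least $\rho\ge0$ for which $\beta$ is $(\rho,\rho)$-simple.

For $\epsilon<1$, being $(\epsilon,0)$-simple is equivalent to the existence of a channel $\beta'$ as in the second part of Theorem 3. In one direction, take the supports of $\beta'$ as lists. In the other, condition each row $\beta(\cdot|w)$ on $\{s:w\in L_s\}$. The second clause of Definition 4 allows much more, since it bounds individual probabilities and places no bound on their sum.

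**Theorem 5.** *If $\beta$ is $(\epsilon,\theta)$-simple, then*
$$\mathcal G(\beta)\le\frac{\epsilon}{1-\gamma}+\frac{\gamma\,\theta}{(1-\gamma)^2}.$$

The converse concerns typical channels near $\beta$, in the sense of smoothed analysis (Spielman and Teng, 2004).

**Definition 6.** Fix $0<\eta\le1$, and let $\xi_{sw}$ be independent and uniform on $[1,1+\eta]$. The *perturbed channel* is
$$\tilde\beta(s|w)=\frac{\xi_{sw}\,\beta(s|w)}{Z_w},\qquad Z_w=\sum_s\xi_{sw}\,\beta(s|w).$$

Every realization satisfies $\beta/(1+\eta)\le\tilde\beta\le(1+\eta)\beta$ entrywise. Our main result is the following.

**Theorem 7.** *If $\beta$ is not $(\epsilon,\theta)$-simple, then*
$$\mathbb E\,\mathcal G(\tilde\beta)\ge 2^{-26}\,\frac{\gamma\eta}{K^4}\,\epsilon\theta^2.$$
*Moreover, every channel satisfies*
$$2^{-26}\,\frac{\gamma\eta}{K^4}\,\rho(\beta)^3\;\le\;\mathbb E\,\mathcal G(\tilde\beta)\;\le\;\frac{2\rho(\beta)}{(1-\gamma)^2}.$$
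*The upper bound holds for every realization of $\tilde\beta$.*

Thus, for fixed $\gamma,\eta,K$ and any sequence of channels of arbitrary sizes, the expected gap tends to zero exactly when $\rho$ does.

The theorem also identifies channels for which Theorem 3 cannot be improved. Suppose that each observation $s$ has probability greater than $\theta$ in at least $k_s$ states. Then $\mathcal S_2$ must be empty. If $\epsilon^*$ is the least $\epsilon$ for which $\beta$ is $(\epsilon,0)$-simple, the expected gap lies between $2^{-26}\gamma\eta\theta^2K^{-4}\epsilon^*$ and $2H\epsilon^*$. Hence it is linear in $\epsilon^*$, however the noise is distributed.

When the number of states is fixed, a sharper description is possible. Let $b_1(s)\ge b_2(s)\ge\cdots$ be the numbers $\beta(s|w)$ in decreasing order, with $b_j(s)=0$ for $j>|\mathcal W|$.

**Theorem 8.** *Every channel satisfies*
$$\mathcal G(\beta)\le\frac{10(|\mathcal W|-1)}{(1-\gamma)^2}\max_s b_1(s)\,b_{k_s+1}(s),
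\qquad
\mathbb E\,\mathcal G(\tilde\beta)\ge2^{-21}\frac{\gamma\eta}{K^4}\max_s b_{k_s}(s)\,b_{k_s+1}(s).$$
*In particular, for deterministic policies ($K=1$) and fixed $|\mathcal W|\ge2$, $\gamma$ and $\eta$,*
$$\mathbb E\,\mathcal G(\tilde\beta)=\Theta\Big(\max_s\max_{w\ne w'}\beta(s|w)\beta(s|w')\Big).$$

**Example 9.** A sensor for $n\ge2$ states reports the true state with probability $1-p$ and a uniformly random state otherwise, where $0<p<1$. Lists of size $j\le n$ omit mass at least $p(n-j)/n$ from every column, and hence from some row. With two actions per observation, Theorem 3 therefore gives no bound better than $p(1-2/n)H$. But the channel is $(0,p/n)$-simple, so Theorem 5 gives $\gamma pH^2/n$, which tends to zero at every noise level.

With one action per observation, the channel is not $(\epsilon,1-p)$-simple for any $\epsilon<p/2$. By Theorem 7, the expected gap stays bounded away from zero as $n\to\infty$. Since $b_1(s)b_2(s)\le p/n$, this also shows that the linear dependence on $|\mathcal W|$ in Theorem 8 is necessary.

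**Proposition 10.** *Fix $\gamma$, and let all $k_s$ equal a fixed $K$.*

1. *For fixed $\eta$, there are families of channels with $\rho\to0$ along which $\mathbb E\,\mathcal G(\tilde\beta)=\Theta(\rho^3)$, and others along which it is $\Theta(\rho)$.*
2. *There are channels with $\rho=1/2$ and arbitrarily small gap, and with gap zero if $K\ge2$. Thus the lower bound in Theorem 7 fails for unperturbed channels, and its linear dependence on $\eta$ is optimal.*
3. *For $K=1$, the coefficient of $\theta$ in Theorem 5 cannot be decreased.*

The next section contains the proofs.

## 4 Proofs of the upper and lower bounds

Let $d^\pi(w)=\sum_t\gamma^t\Pr_\pi(W^t=w)$, a row vector of total mass $H$. Let $Q^\pi(w,a)\in[0,1]$ be the normalized discounted reward obtained by starting in $w$, playing $a$, and following $\pi$ afterwards. We use the performance difference identity (Kakade and Langford, 2002; Montúfar and Rauh, 2017, Lemma 3):
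$$\mathcal R_\gamma(\pi')-\mathcal R_\gamma(\pi)=\sum_{w,s}d^{\pi'}(w)\,\beta(s|w)\,g_s(w),\tag{1}$$
where
$$g_s(w)=\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(w,a)\in[-1,1].$$

The *excess* of a point in a product of simplices is its number of positive coordinates minus the number of factors. Part (b) of the next lemma is a case of Lemma 5 of Montúfar and Rauh (2017).

**Lemma 11.** *Let $p$ be a point in a product of simplices, and let $\ell_1,\dots,\ell_m$ be linear forms.*

*(a) The point $p$ is a convex combination of points $q$ of excess at most $m$ with $\ell_i(q)=\ell_i(p)$ for all $i$.*

*(b) If $m\ge1$, some point $q$ of excess at most $m-1$ has $\ell_i(q)\ge\ell_i(p)$ for all $i$.*

*Proof.* A vertex of a polytope defined by nonnegativity and $j$ equations has at most $j$ positive coordinates. For (a), decompose $p$ into vertices of the polytope on which all $\ell_i$ are fixed. For (b), fix $\ell_1,\dots,\ell_{m-1}$ and take a vertex that maximizes $\ell_m$. □

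*Proof of Theorem 5.* Let $\pi$ be optimal. We construct a random sparse policy $\pi'$ by applying Lemma 11 to each $\pi(\cdot|s)$, with the forms $Q^\pi(w,\cdot)$ for $w\in L_s$.

For $s\in\mathcal S_1$, choose $\pi'(\cdot|s)$ by part (b), so that $g_s\ge0$ on $L_s$. If $L_s$ is empty, choose any single action. Together these observations contribute at least $-\epsilon H$ to (1).

For $s\in\mathcal S_2$, sample $\pi'(\cdot|s)$ from the convex combination in part (a), independently for different $s$. Then $g_s=0$ on $L_s$. Hence, for all $w$,
$$\mathbb E\,g_s(w)=0,\qquad|\beta(s|w)g_s(w)|\le\theta.$$
Let $F_s^t$ be the event that $s\in\{S^0,\dots,S^{t-1}\}$. The number $\Pr_{\pi'}(W^t=w,\text{ not }F_s^t)$ does not depend on $\pi'(\cdot|s)$, so its product with $g_s(w)$ has mean zero. Therefore
$$\mathbb E\sum_{s\in\mathcal S_2}\sum_w\Pr\nolimits_{\pi'}(W^t=w)\,\beta(s|w)g_s(w)\ge-\theta\,\mathbb E\sum_s\Pr\nolimits_{\pi'}(F_s^t)\ge-\theta t.$$
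Since $\sum_t t\gamma^t=\gamma H^2$, the expected loss of $\pi'$ is at most $\epsilon H+\gamma\theta H^2$. Some realization loses no more than this. □

For the lower bounds, we first turn the problem of guessing the state into a POMDP. Its reward penalizes every change in the individual success probabilities, even when their weighted sum is unchanged.

**Lemma 12.** *Let $\beta$ be a channel, let $U\subseteq\mathcal W$, and let $\lambda_w>0$ for $w\in U$, with sum $\Lambda$. For a policy $\pi:\mathcal S\to U$, put $\tau_w(\pi)=\sum_s\beta(s|w)\pi(w|s)$. Suppose that $\pi^\circ$ maximizes $\sum_w\lambda_w\tau_w$, and write*
$$\Delta_w=\tau_w(\pi)-\tau_w(\pi^\circ),\qquad r=-\sum_w\lambda_w\Delta_w\ge0.$$
*Then*
$$\mathcal G(\beta)\ge\frac{\gamma}{8\Lambda}\min_{\pi\text{ sparse}}\Big(r+\sum_w\lambda_w\Delta_w^2\Big).$$

*Proof.* Let $h_w=1-\gamma(1-\tau_w(\pi))/2\in[1/2,1]$, and let $h_w^\circ$ be its value at $\pi^\circ$. Take $\mathcal A=U$ and the starting distribution
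$$\mu(w)=\lambda_wh_w^\circ/\Lambda',\qquad\Lambda'=\sum_{w\in U}\lambda_wh^\circ_w\le\Lambda.$$
In a state $w\in U$, the action $a=w$ causes the next state to be drawn from $\mu$. Any other action keeps the state with probability $1/2$ and otherwise draws it from $\mu$. The reward is
$$R(w,a)=\tfrac12\big(1+\mathbf 1_{a=w}-\tau_w(\pi^\circ)\big)\in[0,1].$$
States outside $U$ are never visited, and their transitions and rewards are arbitrary.

The probability vector $\nu=(1-\gamma)d^\pi$ satisfies the flow equation
$$h_w\nu(w)=c\,\mu(w),\qquad c=1-\gamma+\gamma\sum_v\nu(v)\frac{1+\tau_v(\pi)}2\ge\frac12.$$
Furthermore, $\mathcal R_\gamma(\pi)=\frac12+\frac12\sum_w\nu(w)\Delta_w$ and $h_w^\circ/h_w=1-\gamma\Delta_w/(2h_w)$. It follows that
$$\mathcal R_\gamma(\pi^\circ)-\mathcal R_\gamma(\pi)=\frac{c}{2\Lambda'}\Big(r+\frac\gamma2\sum_w\frac{\lambda_w\Delta_w^2}{h_w}\Big)\ge\frac\gamma{8\Lambda}\Big(r+\sum_w\lambda_w\Delta_w^2\Big).\qquad\square$$

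A single observation may be too rare to produce a loss that is independent of the size of the channel. We therefore arrange for many observations to be tied between $k_s+1$ guesses simultaneously.

**Definition 13.** Let $\theta>0$. A *$\theta$-star* consists of a state $w_0$, a nonempty set $T$ of observations with $p_s:=\beta(s|w_0)>0$, and pairwise disjoint sets $L_s\subseteq\mathcal W\setminus\{w_0\}$ of size $k_s$, for $s\in T$. We require that $\beta(s|w)\ge\theta$ for $w\in L_s$, and that
$$\frac{p_{s'}}{\beta(s'|w)}\,\beta(s|w)\le\frac{p_s}8\qquad\text{for distinct }s,s'\in T\text{ and }w\in L_{s'}.\tag{2}$$
The elements of the sets $L_s$ are the *leaves*, and the *weight* of the star is $p(T)=\sum_{s\in T}p_s$.

**Lemma 14.** *If $\theta>0$ and $\beta$ is not $(\epsilon,\theta)$-simple, then $\beta$ has a $\theta$-star of weight at least $\epsilon\theta/(32K)$.*

*Proof.* The hypothesis implies $\epsilon,\theta<1$. Put $s$ into $\mathcal S_1$ if at least $k_s$ states have $\beta(s|w)>\theta$, and let $L_s$ consist of $k_s$ such states. The remaining observations satisfy the second clause of Definition 4 with the lists $\{w:\beta(s|w)>\theta\}$. So the first clause fails at some state $w_0$. With $p_s=\beta(s|w_0)$, the set
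$$B=\{s\in\mathcal S_1:w_0\notin L_s,\ p_s>0\}$$
has weight $p(B)>\epsilon$.

For distinct $s,s'\in B$, say that $s'$ *blocks* $s$ if the inequality in (2) fails for some $w\in L_{s'}$. For fixed $s'$,
$$\sum_{s\text{ blocked by }s'}p_s\le\frac{8p_{s'}}\theta\sum_{w\in L_{s'}}\sum_s\beta(s|w)\le\frac{8Kp_{s'}}\theta.$$
Select each element of $B$ independently with probability $q=\theta/(16K)$, and delete those that are blocked by a selected element. The expected remaining weight is at least
$$q\,p(B)-q^2\,\frac{8K}\theta\,p(B)=\frac{\theta\,p(B)}{32K}.$$
Choose an outcome $T$ with at least this weight. It satisfies (2).

Finally, if $w\in L_s\cap L_{s'}$ for distinct $s,s'\in T$, then (2) makes each of the positive numbers $p_s/\beta(s|w)$ and $p_{s'}/\beta(s'|w)$ at most one eighth of the other. This is impossible, so the lists are disjoint. □

A sparse policy must omit one of the tied guesses at each observation of a star. It could try to compensate at other observations. The next proof shows that the perturbation makes this costly, using a bound on near ties similar to the winner gap estimates of Beier and Vöcking (2006).

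**Lemma 15.** *If $\beta$ has a $\theta$-star of weight $p$, then*
$$\mathbb E\,\mathcal G(\tilde\beta)\ge2^{-20}\,\frac{\gamma\eta\theta}{K^3}\cdot\frac{p}{1+Kp/\theta}.$$

*Proof.* **Choice of the guessing problem.** Let $U$ consist of $w_0$ and the leaves. Define
$$e_{w_0}=1,\qquad e_w=\frac{p_s\,\xi_{sw_0}}{\beta(s|w)\,\xi_{sw}}\quad(s\in T,\ w\in L_s),\qquad\lambda_w=e_wZ_w.$$
The score of the guess $w\in U$ at an observation $s\in\mathcal S$ is
$$\sigma(s,w)=\lambda_w\tilde\beta(s|w)=e_w\,\xi_{sw}\,\beta(s|w).$$
For $s\in T$, all guesses in $L_s\cup\{w_0\}$ have the same score $\sigma_s=p_s\xi_{sw_0}\in[p_s,2p_s]$. By (2) and $1\le\xi\le2$, every other guess has score at most $p_s/2\le\sigma_s/2$. Since $\tilde\beta\ge\beta/2$, we also have
$$\lambda_w\le2\sigma_s/\theta\quad(w\in L_s),\qquad\Lambda\le2+4Kp/\theta.\tag{3}$$

For $s\in T$, let $\pi^\circ(\cdot|s)$ give probability $1/2$ to $w_0$ and $1/(2k_s)$ to each element of $L_s$. At every other observation, let it choose a guess of maximal score. Then $\pi^\circ$ satisfies the hypothesis of Lemma 12 for the channel $\tilde\beta$.

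**Near ties are rare.** Put $m=\eta\theta/(256K^2)$. Consider pairs $(s',w)$ with $w\in L_s$, $s'\in\mathcal S\setminus\{s\}$ and $\beta(s'|w)>0$. Call such a pair *close* if
$$\Big|\sigma(s',w)-\max_{v\in U\setminus\{w\}}\sigma(s',v)\Big|\le m\,\sigma(s',w),$$
and *clear* otherwise. The variable $\xi_{s'w}$ enters neither $e_w$ nor any $\sigma(s',v)$ with $v\ne w$. Given all the other variables, closeness confines $\xi_{s'w}$ to an interval of length at most $4m$. Thus the pair is close with probability at most $4m/\eta$.

For $s\in T$, let
$$N_s=\sum_{w\in L_s}\ \sum_{s':\,(s',w)\text{ close}}\tilde\beta(s'|w).$$
As $\tilde\beta\le2\beta$, we have $\mathbb E N_s\le8Km/\eta=\theta/(32K)$. Call $s$ *good* if $N_s\le\theta/(16K)$. By Markov's inequality, this has probability at least $1/2$. For good $s$ and $w\in L_s$, (3) gives
$$\sum_{s':\,(s',w)\text{ close}}\sigma(s',w)\le\frac{\sigma_s}{8K}.\tag{4}$$

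**Changes at clear pairs are costly.** Now fix the perturbation and a sparse policy $\pi$. Write $x(s,w)=\pi(w|s)-\pi^\circ(w|s)$. In the notation of Lemma 12, $r=\sum_{s\in\mathcal S}r_s$, where
$$r_s=\sum_w\pi(w|s)\Big(\max_v\sigma(s,v)-\sigma(s,w)\Big)\ge0.$$
For a leaf $w$, put
$$C_w=\sum_{s':\,(s',w)\text{ clear}}\sigma(s',w)\,|x(s',w)|.$$
We claim that
$$m\sum_wC_w\le2r.\tag{5}$$
Fix $s'$. If $(s',w)$ is clear and $w$ does not maximize the score, then $x(s',w)=\pi(w|s')$, and $w$ trails the maximum by more than $m\sigma(s',w)$. These pairs together contribute at most $r_{s'}$ to the left side of (5).

If $(s',w)$ is clear and $w$ does maximize the score, then it is the only maximizer and leads by more than $m\sigma(s',w)$. In this case $|x(s',w)|=1-\pi(w|s')$, so this one pair also contributes at most $r_{s'}$. Summing over $s'$ proves (5).

**Every good observation forces a loss.** We show that each good $s$ satisfies
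$$r_s+\sum_{w\in L_s}\big(mC_w+\lambda_w\Delta_w^2\big)\ge\frac{\eta\theta p_s}{2^{12}K^3}.\tag{6}$$
If $\pi(\cdot|s)$ gives mass at least $1/4$ to guesses outside $L_s\cup\{w_0\}$, then $r_s\ge\sigma_s/8$, which suffices.

Otherwise, we use that $\pi(\cdot|s)$ omits an element of $L_s\cup\{w_0\}$. If it omits a leaf $w$, then $|x(s,w)|=1/(2k_s)$. If it omits $w_0$, then it gives mass more than $3/4$ to $L_s$, whereas $\pi^\circ$ gives mass $1/2$. In both cases, some $w\in L_s$ has $|x(s,w)|\ge1/(4K)$. From $\lambda_w\Delta_w=\sum_{s'}\sigma(s',w)x(s',w)$ and (4),
$$\lambda_w|\Delta_w|+C_w\ge\frac{\sigma_s}{4K}-\frac{\sigma_s}{8K}=\frac{\sigma_s}{8K}.$$
If $C_w\ge\sigma_s/(16K)$, then $mC_w\ge\eta\theta\sigma_s/(2^{12}K^3)$. If not, then $\lambda_w|\Delta_w|\ge\sigma_s/(16K)$, and (3) gives $\lambda_w\Delta_w^2\ge\theta\sigma_s/(512K^2)$. This proves (6).

Sum (6) over the good observations. By (5) and the disjointness of the lists, every sparse policy satisfies
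$$3\Big(r+\sum_w\lambda_w\Delta_w^2\Big)\ge\frac{\eta\theta}{2^{12}K^3}\sum_{s\text{ good}}p_s.$$
The last sum has expectation at least $p/2$. Lemma 12 and (3) now yield
$$\mathbb E\,\mathcal G(\tilde\beta)\ge\frac{\gamma\eta\theta p}{48\cdot2^{12}K^3\,(2+4Kp/\theta)},$$
which implies the statement. □

*Proof of Theorem 7.* We may assume $0<\epsilon,\theta<1$. The bound in Lemma 15 increases with $p$, so by Lemma 14 we may substitute $p=\epsilon\theta/(32K)$. Then $1+Kp/\theta\le2$, and the first assertion follows. Letting $\epsilon=\theta$ increase to $\rho(\beta)$ gives the cubic bound.

Every realization of $\tilde\beta$ is $(2\rho(\beta),2\rho(\beta))$-simple. The upper bound follows from Theorem 5, because $H+\gamma H^2=H^2$. □

For Theorem 8, we remove actions one at a time. We choose changes that rescale the visit frequencies of the most likely states by almost the same factor.

**Lemma 16.** *Suppose that $k_s<|\mathcal W|$ and $|\operatorname{supp}\pi(\cdot|s)|>k_s$. Then $\pi(\cdot|s)$ can be replaced by a distribution with fewer actions at a loss of at most $10H^2b_1(s)b_{k_s+1}(s)$.*

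*Proof.* Write $B=b_1(s)$ and $b=b_{k_s+1}(s)$. Let $L$ consist of $k_s$ states with the largest values of $\beta(s|w)$. If $B>1/(4H)$, use Lemma 11(b) to make $g_s\ge0$ on $L$ with at most $k_s$ actions. By (1), the loss is at most $Hb\le4H^2Bb$.

Now assume $B\le1/(4H)$. Let $\pi'$ be obtained by adding to $\pi(\cdot|s)$ a vector $u$ that has sum zero and is supported on $\operatorname{supp}\pi(\cdot|s)$. These vectors form a space of dimension at least $k_s$. Let $P,P'$ be the state transition matrices of $\pi,\pi'$, and put
$$d=d^\pi,\qquad J=\gamma(P'-P)(I-\gamma P)^{-1},\qquad y(w)=\beta(s|w)g_s(w).$$
Both $J$ and $y$ are linear in $u$. Let $d_L$ be the restriction of $d$ to $L$, and let $J_L$ be the $L\times L$ block of $J$.

The requirement $d_LJ_L\in\operatorname{span}(d_L)$ imposes at most $k_s-1$ linear conditions, so some $u\ne0$ satisfies it. Choose the sign of $u$ so that $\langle d,y\rangle\ge0$. Then scale $u$ by the largest positive factor for which $\pi'$ is a policy. This removes an action.

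Row $w$ of $J$ now has $\ell_1$ norm at most $2H\beta(s|w)\le1/2$. Hence $d_LJ_L=\zeta d_L$ with $|\zeta|\le2HB\le1/2$, where we take $\zeta=0$ if $d_L=0$. For $d'=d^{\pi'}$, the equations $d(I-\gamma P)=\mu=d'(I-\gamma P')$ give $d'-d=d'J$. Thus $f=d'-d/(1-\zeta)$ satisfies
$$\|f\|_1\le2H^2B+2H|\zeta|\le6H^2B.$$
On $L$ there is a better estimate. We have
$$f_L(I-J_L)=\sum_{w\notin L}d'(w)\,J(w,\cdot)_L.$$
The right side has norm at most $2H^2b$, so $\|f_L\|_1\le4H^2b$. Since $|y|\le B$ on $L$ and $|y|\le b$ elsewhere, (1) gives
$$\mathcal R_\gamma(\pi')-\mathcal R_\gamma(\pi)=\frac{\langle d,y\rangle}{1-\zeta}+\langle f,y\rangle\ge-4H^2bB-6H^2Bb.\qquad\square$$

*Proof of Theorem 8.* Let $\pi$ be optimal. Apply Lemma 11(b) on the whole policy polytope to the $|\mathcal W|$ forms
$$\pi'\mapsto\sum_{s,a}\beta(s|w)\pi'(a|s)Q^\pi(w,a).$$
By (1), this gives an optimal policy of excess at most $|\mathcal W|-1$. In particular, it uses at most $|\mathcal W|$ actions at each observation. At most $|\mathcal W|-1$ applications of Lemma 16 make it sparse, which proves the upper bound.

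For the lower bound, fix $s$ with $b_{k_s+1}(s)>0$. Take $T=\{s\}$, let $L_s$ consist of $k_s$ states with the largest values of $\beta(s|w)$, and let $w_0$ be the next state. This is a star with $\theta=b_{k_s}(s)$ and weight $b_{k_s+1}(s)\le\theta$, so Lemma 15 gives the bound. The last assertion follows by applying the upper bound to $\tilde\beta\le2\beta$. □

*Proof of Proposition 10.* (1) Let $\mathcal W=\{0,\dots,K\}$, $\mathcal S=\{0,\dots,N\}$ and $0<\delta\le1$. States $1,\dots,K$ emit a uniform element of $\{1,\dots,N\}$. State $0$ emits each of these observations with probability $\delta/N$, and emits $0$ otherwise. By Theorem 8,
$$\mathbb E\,\mathcal G(\tilde\beta)=\Theta(\delta/N^2).$$
The channel is $(\delta,0)$-simple. If $\theta<1/N$, then the observations $1,\dots,N$ must all lie in $\mathcal S_1$. Each of their lists omits an entry of size at least $\delta/N$, so some state has omitted mass at least $\delta/(K+1)$. Consequently,
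$$\min\{1/N,\ \delta/(K+1)\}\le\rho(\beta)\le\delta.$$
Taking $\delta=1/N\to0$ gives the cubic family. Taking $N=1$ and $\delta\to0$ gives the linear family.

(2) For $K\ge2$, take $K+1$ states and two observations, with all entries of $\beta$ equal to $1/2$. Then $\rho=1/2$. The reward depends only on the average of the two action distributions. By Theorem 5, applied with $\epsilon=\theta=0$ to the channel with a single observation, some optimal average uses at most $K+1$ actions. If it uses at most $K$, play it at both observations.

Otherwise, arrange its probabilities as consecutive intervals in $[0,1]$, with a longest interval at neither end. Both end intervals have length at most $1/2$. Cutting at $1/2$ therefore gives two distributions, each on at most $K$ actions, with the required average. Thus $\mathcal G(\beta)=0$.

For $K=1$, take two states that both have the observation distribution $(2^{-1},2^{-2},\dots,2^{-j},2^{-j})$. Again $\rho=1/2$, and some optimal average uses at most two actions. Deterministic policies realize every mixture of these actions whose weights are multiples of $2^{-j}$. By (1), $\mathcal G(\beta)\le2^{-j}H$.

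In both cases, each row of $\tilde\beta$ is within total variation distance $\eta/2$ of the corresponding row of $\beta$. Theorem 3 gives $\mathcal G(\tilde\beta)\le\mathcal G(\beta)+\eta H$, which proves the assertion about $\eta$.

(3) Let every state emit a uniform element of $\{1,\dots,N\}$, so that $\beta$ is $(0,1/N)$-simple. The state records the set of actions played so far. The reward is $1$ until an action is repeated, and $0$ from that step on, the process having moved to an absorbing state. As $|\mathcal A|\to\infty$, the reward of the uniform policy tends to $1$.

A deterministic policy repeats an action whenever an observation is repeated. In the limit, its loss is therefore at least
$$(1-\gamma)\sum_{t\ge0}\gamma^t\Big(1-\prod_{i=1}^t(1-i/N)_+\Big).$$
By dominated convergence, $N$ times this expression tends to $(1-\gamma)\sum_t\gamma^t\,t(t+1)/2=\gamma H^2$ as $N\to\infty$. □

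## 5 Discussion

For a fixed discount factor and a bounded budget, sparse memoryless policies are nearly optimal for typical perturbations of a channel exactly when its observations split into two kinds. Those of the first kind nearly locate the state within a list of size $k_s$, as in Rauh et al. (2021). Those of the second kind are individually improbable outside a list of size $k_s-1$. The lower bounds are worst-case statements over dynamics and rewards, which may depend on the perturbed channel.

We do not claim that the dependence on $K$ in the lower bounds is optimal. We also leave open a characterization for unperturbed channels. Proposition 10 shows that it would have to account for coincidences among the entries of the channel that allow several observations to imitate the randomization of one.
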